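# Inverse optimization from noisy decisions in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give algorithms for inverse optimization with noisy data. An agent minimizes a convex cost with $p$ unknown coefficients over a known feasible set, and the learner sees $n$ of its decisions, corrupted by mean-zero noise of unknown law. For general costs, earlier estimators are inconsistent, or need time or data exponential in a dimension of the problem. Our algorithm has polynomial time and sample complexity, and for strongly convex costs its dimension-free prediction error is minimax optimal up to an absolute constant. A second-order variant attains the rate $\tilde O(p/n)$ if the cost is smooth and the noisy decisions are feasible, or if the coefficients are quantitatively identifiable. Without such conditions, no efficient statistical query algorithm improves on the exponent in $n^{-1/2}$. The method also learns games from noisy equilibria, and deep, equilibrium and recurrent networks from noisy activations. The analysis rests on two observations: i) a Lyapunov function for the agent's own dynamics forces a GLMtron-type pseudogradient to point toward the truth, and ii) this pseudogradient can be computed even when the learner's current model is not convex.

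## 1 Introduction

An agent that is shown a context $x$ takes the decision

$$
y^\star(x)=\operatorname*{arg\,min}_{z\in C(x)}c_{\theta^\star}(z;x),\qquad c_\theta=c_0+\sum_{j=1}^p\theta_jc_j. \tag{1}
$$

The convex sets $C(x)\subset\mathbb R^d$ and the basis functions $c_j$ are known, and $\theta^\star$ is an unknown element of a convex set $\Theta$. An observer records contexts $x_1,\dots,x_n$ and noisy decisions

$$
y_t=y^\star(x_t)+\xi_t, \tag{2}
$$

where $\xi_t$ has mean zero. Learning the map $y^\star$ from these data is the problem of *inverse optimization with noisy data* (Aswani et al., 2018). It arises when one infers preferences from purchases, congestion costs from traffic counts, or a controller's objective from demonstrations. It is also the problem of fitting an optimization layer to noisy labels (Amos and Kolter, 2017).

Two questions guide this paper.

- Can $y^\star$ be learned with time and data that are both polynomial?
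- If so, what is the best rate available to an efficient algorithm?

The first question is well understood without noise, because the optimality conditions of (1) are affine in $\theta$. With noise it has, to our knowledge, remained open.

### 1.1 On the limits of loss minimization

The obvious estimator minimizes $\sum_t\|y_\theta(x_t)-y_t\|^2$, where $y_\theta$ solves (1) with parameter $\theta$. Aswani et al. (2018) show that this estimator is consistent, and that computing it is NP-hard. They give two consistent algorithms. One enumerates a grid over $\Theta$, which takes time exponential in $p$. The other first denoises the decisions by kernel regression, which needs data exponential in the dimension of $x$.

The tractable alternative is to minimize a convex measure of how far $y_t$ is from being optimal (Keshavarz et al., 2011; Bertsimas et al., 2015; Mohajerin Esfahani et al., 2018). Such losses evaluate the cost or its gradient at the noisy point, and this creates bias. For example, take $c_\theta(z;x)=\theta z^2/2-xz$ with $\mathbb E x^2=1$ and noise variance $\tau^2$. The squared residual $\mathbb E(\theta y-x)^2$ is minimized at $\theta^\star/(1+\tau^2\theta^{\star2})$ and not at $\theta^\star$.

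Aswani et al. (2018) prove inconsistency for particular losses of this kind. In fact, no choice of convex loss avoids it.

**Proposition 1.** *There is a model (1) with $d=1$, $p=2$, two contexts and strongly convex quadratic costs, and a known noise law, with the following property. For every loss $\ell(\theta;x,y)$ that is continuous and convex in $\theta$, there are a parameter $\theta^\star$ and a context distribution such that some minimizer $\theta$ of $\mathbb E\,\ell(\cdot\,;x,y)$ has $\mathbb E|y_\theta(x)-y^\star(x)|^2>0$.*

We therefore follow a direction that need not be the gradient of any loss.

### 1.2 Contributions

We answer both questions, for arbitrary and possibly dependent contexts, assuming only two moments of the noise.

- **A polynomial-time algorithm.** Its prediction error is $O(n^{-1/2})$, with no explicit dependence on any dimension (Theorem 2). The bound is minimax optimal up to an absolute constant (Theorem 5).
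- **Fast rates.** The error improves to $\tilde O(p/n)$ for smooth costs and feasible observations. It also does so under quantitative identifiability, in which case we recover $\theta^\star$ (Theorem 3). In general, efficient statistical query algorithms cannot improve the exponent $1/2$ (Theorem 5).
- **Games and networks.** The same update learns equilibria whose stability is certified by a diagonal Lyapunov function, without knowing the certificate. It learns norm-bounded ReLU networks of any depth from one noisy neuron per example (Corollary 1), and recurrent networks from one trajectory of noisy states (Theorem 4).

Our starting point is the approach of Foster et al. (2020) to generalized linear dynamical systems. They combine the GLMtron pseudogradient with a diagonal Lyapunov certificate for the true system, and treat dependence by martingale arguments. In their work the state is observed exactly, and the certificate controls the conditioning of the design. Here the clean decision is never observed. We evaluate the pseudogradient at the learner's *own* decision, which makes it affine in the noise, and we use the certificate to show that it still points the right way.

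### 1.3 Related work

Chan et al. (2025) survey inverse optimization, including the tension between consistency and tractability. Efficient methods are known when the unknown part of the cost is *linear in the decision*. These include online gradient and Newton methods (Bärmann et al., 2017; Sakaue et al., 2025) and Fenchel–Young losses (Li et al., 2025). In that case the suboptimality loss is affine in $y_t$, so mean-zero noise causes no bias. This fails once the curvature of the cost is unknown. Classical errors-in-variables corrections cover other special cases, such as unconstrained quadratics, or polynomial costs under Gaussian noise of known covariance (Carroll et al., 2006). Dong et al. (2018) give an online method for noisy data. Its regret bound assumes a convexity property of the prediction loss, and each update solves a nonconvex problem.

Several of our ingredients are borrowed. The pseudogradient for generalized linear models is due to Kalai and Sastry (2009) and Kakade et al. (2011); see also Juditsky and Nemirovski (2019). Dropping an inverse Jacobian when training implicit models is known as Jacobian-free backpropagation, which Wu Fung et al. (2022) analyze as a descent direction. Feeding a model its own outputs to remove noise bias is the output-error method of linear system identification (Landau, 1976).

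The relaxed equilibria of Section 2 are expected variational inequalities (Zhang et al., 2025). Choosing a forecast so that a given test cannot refute it is the principle of defensive forecasting and forecast hedging (Vovk et al., 2005; Foster and Hart, 2021). Our contribution is to show that the agent's own gradient field is a test that controls the error, and to determine the resulting rates.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Proj}_S$ for Euclidean projection onto $S$. Projection in the norm $\|v\|_A=\langle v,Av\rangle^{1/2}$ is $\mathrm{Proj}^A_S$. Superscripts index blocks of a vector. We put $y_t^\star=y^\star(x_t)$, and let $\mathcal G_t$ be the $\sigma$-algebra generated by $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$. All maps are assumed measurable. We omit the argument $x$ when it is fixed.

## 2 Stability, Responses, and Separation

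We work in a model that contains (1) and also allows several interacting agents. A decision $z=(z^1,\dots,z^N)$ lies in $C(x)=\prod_iC^i(x)$, and the parameter lies in $\Theta=\prod_i\Theta^i$. Block $i$ has a vector field

$$
F^i_\theta(z;x)=f^i(z;x)+\Phi^i(z;x)\,\theta^i,
$$

where $f^i$ and $\Phi^i$ are known. We abbreviate $F_{\theta^\star}$ to $F_\star$. Problem (1) is the case $N=1$ and $F_\theta=\nabla_zc_\theta$.

**Assumption 1.** The noise satisfies $\mathbb E[\xi_t\mid\mathcal G_t]=0$ and $\mathbb E[\xi_t\xi_t^\top\mid\mathcal G_t]\preceq\tau^2I$.

**Assumption 2.** The sets $C^i(x)$ and $\Theta^i$ are closed and convex, with diameters at most $D$ and $B$ respectively. We have $\theta^\star\in\Theta$ and $y^\star(x)\in C(x)$. For all $z\in C(x)$ and $\theta\in\Theta$, we have $\|\Phi^i(z;x)\|_F\le G$ and $\|F^i_\theta(z;x)\|\le M$.

The context $x_t$ may depend on the past in any way, and the noise law may depend on the context. What ties $y^\star$ to $\theta^\star$ is a stability condition. For weights $K=(K_1,\dots,K_N)$ with $K_i\ge1$, let $\|v\|_K^2=\sum_iK_i\|v^i\|^2$ and $\operatorname{tr}K=\sum_iK_i$.

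**Definition 1.** The model is *$(K,\mu)$-stable*, for $\mu>0$, if for all $x$ and all $z\in C(x)$,

$$
\sum_iK_i\big\langle F^i_\star(z;x),\,z^i-y^{\star i}(x)\big\rangle\ \ge\ \mu\,\|z-y^\star(x)\|_K^2. \tag{3}
$$

In other words, $\|z-y^\star\|_K^2$ is a Lyapunov function for the projected flow of $-F_\star$. The condition concerns $\theta^\star$ alone. Other parameters may define nonconvex programs, or games whose equilibria are hard to compute. A weak form of equilibrium is enough for them.

**Definition 2.** A distribution $\nu$ on $C(x)$ is an *$\alpha$-response* to $(\theta,x)$ if

$$
\mathbb E_{z\sim\nu}\big\langle F^i_\theta(z;x),\,z^i-w\big\rangle\le\alpha\qquad\text{for all } i \text{ and all } w\in C^i(x). \tag{4}
$$

The point mass at an exact minimizer or equilibrium is a $0$-response. Approximate responses are always easy to compute.

**Lemma 1.** *Starting from any $z_1\in C(x)$, let $z_{k+1}=\mathrm{Proj}_{C(x)}\big(z_k-\gamma F_\theta(z_k;x)\big)$ with $\gamma=D/(M\sqrt m)$. The uniform distribution on $z_1,\dots,z_m$ is a $(DM/\sqrt m)$-response.*

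Given a response $\nu$ and an observation $y$, define the *pseudogradient*

$$
g^i=\mathbb E_{z\sim\nu}\big[\Phi^i(z;x)^\top(y^i-z^i)\big]. \tag{5}
$$

The observation enters (5) affinely and is never passed through $\Phi$. The main result of this section says that the mean of $g$ separates $\theta$ from $\theta^\star$, with a margin given by the prediction error.

**Theorem 1.** *Let Assumption 2 hold and let the model be $(K,\mu)$-stable. Fix $\theta\in\Theta$, a context $x$, and an $\alpha$-response $\nu$ to $(\theta,x)$. Let $y=y^\star(x)+\xi$, where $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq\tau^2I$. Then*

$$
\sum_iK_i\langle\mathbb E g^i,\theta^i-\theta^{\star i}\rangle\ \ge\ \mu\,\mathbb E_\nu\|z-y^\star\|_K^2-\alpha\operatorname{tr}K, \tag{6}
$$

$$
\mathbb E\|g^i\|^2\ \le\ G^2\big(\mathbb E_\nu\|z^i-y^{\star i}\|^2+\tau^2\big). \tag{7}
$$

The proof splits $\langle g,\theta-\theta^\star\rangle$ into three terms. The first involves the true field and is bounded below by (3). The second involves the learner's field and is bounded below by (4). The third is linear in the noise.

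### 2.1 Stability for programs, games, and networks

**Proposition 2.** *The model is $(K,\mu)$-stable in each of the following cases.*

1. ***Programs.*** *$y^\star$ is given by (1), $c_{\theta^\star}(\cdot\,;x)$ is differentiable and $\mu$-strongly convex, and $K=1$.*
2. ***Games.*** *$F^i_\star$ is the gradient of player $i$'s cost in its own action, $y^\star(x)$ is a Nash equilibrium, and the strong form of the condition of Rosen (1965) holds on $C(x)$:*
$$
\sum_iK_i\langle F_\star^i(z)-F_\star^i(w),z^i-w^i\rangle\ge\mu\|z-w\|_K^2. \tag{8}
$$
3. ***Equilibrium networks.*** *$y^\star=\mathrm{relu}(W^\star y^\star+U^\star x)\in[0,D]^d$. Each neuron is a block, with $C^i=[0,D]$ and $F_{(W,U)}(z;x)=z-Wz-Ux$. Viewed as a diagonal matrix, $K$ satisfies*
$$
K(I-W^\star)+(I-W^\star)^\top K\succeq2\mu K. \tag{9}
$$

*Condition (9) holds with $\mu=1-\sqrt\rho$ whenever $W^{\star\top}KW^\star\preceq\rho K$ for some $\rho<1$.*

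**Proof.** In each case $\langle F^i_\star(y^\star),z^i-y^{\star i}\rangle\ge0$ for all $z\in C(x)$. In the first two cases this is first-order optimality. In the third it is the inequality $(\mathrm{relu}(a)-a)(s-\mathrm{relu}(a))\ge0$ for $s\ge0$. Hence (8) with $w=y^\star$ implies (3), and both strong convexity and (9) imply (8). Finally, $W^{\star\top}KW^\star\preceq\rho K$ gives $\langle v,KW^\star v\rangle\le\sqrt\rho\,\|v\|_K^2$ by Cauchy–Schwarz. ∎

With $K=I$, condition (9) defines the monotone networks of Winston and Kolter (2020). The last condition of the proposition is the diagonal Lyapunov inequality used by Foster et al. (2020).

## 3 Algorithms for inverse optimization with noisy data

**Background: the pseudogradient for one neuron.** To fit $y\approx\sigma(\langle\theta,x\rangle)$, GLMtron steps against $(\sigma(\langle\theta,x\rangle)-y)x$. This is the gradient of half the squared error with the factor $\sigma'$ removed. For a smooth unconstrained program, the gradient of $\frac12\|y_\theta-y\|^2$ is $\Phi^\top J^{-1}(y-y_\theta)$, where $J$ is the Hessian of the cost at $y_\theta$. Removing $J^{-1}$ gives (5).

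### 3.1 Algorithm and guarantees

Fix a deterministic routine that returns an $\alpha$-response to each $(\theta,x)$, such as an exact solver or the iteration of Lemma 1. We may assume $0\le\alpha\le MD$. From now on, $y_\theta(x)$ denotes the mean of this response.

> **Algorithm 1** (Pseudogradient inverse optimization)
>
> **Initialize** $\theta_1\in\Theta$. For Option II, take a scale $b>0$ and set $A_0=(b/B^2)I$.
>
> **For** $t=1,\dots,n$:
> 1. Receive $x_t$, compute the response $\nu_t$ to $(\theta_t,x_t)$, and predict its mean $\hat y_t$.
> 2. Receive $y_t$ and compute the pseudogradient $g_t$ from (5).
> 3. Update by one of two rules.
>    - *Option I.* For each block, set $\theta^i_{t+1}=\mathrm{Proj}_{\Theta^i}(\theta^i_t-\eta^i_tg^i_t)$ with $\eta_t^i=B\big(2\sum_{s\le t}\|g^i_s\|^2\big)^{-1/2}$. Skip the step if the sum is zero.
>    - *Option II* ($N=1$). Set $A_t=A_{t-1}+g_tg_t^\top/b$ and $\theta_{t+1}=\mathrm{Proj}^{A_t}_\Theta(\theta_t-A_t^{-1}g_t)$.
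>
> **Return** $\hat\theta=\theta_t$ for a uniformly random $t\le n$.

We measure the error against the clean decisions:

$$
\mathcal E_n=\frac1n\sum_{t=1}^n\|\hat y_t-y_t^\star\|^2 .
$$

Each prediction is made before its label is seen. We call the contexts *i.i.d.* if each $x_t$ is drawn from a fixed law independently of the past. In that case $\mathbb E\,\mathcal E_n=\mathbb E\,\mathrm{Risk}(\hat\theta)$, where $\mathrm{Risk}(\theta)=\mathbb E_x\|y_\theta(x)-y^\star(x)\|^2$.

**Theorem 2 (Slow rate).** *Let Assumptions 1 and 2 hold, and run Option I.*

1. ***Decisions.*** *If the model is $(K,\mu)$-stable, then with $\Lambda=BG/\mu$,*
$$
\mathbb E\,\mathcal E_n\ \le\ \operatorname{tr}K\cdot\left(\frac{3\Lambda\tau}{\sqrt n}+\frac{2\Lambda^2}{n}+\frac{2\alpha}{\mu}\right). \tag{10}
$$
2. ***Costs.*** *In problem (1), if $c_{\theta^\star}$ is merely convex, then*
$$
\mathbb E\,\frac1n\sum_{t=1}^n\big[c_{\theta^\star}(\hat y_t;x_t)-c_{\theta^\star}(y^\star_t;x_t)\big]\ \le\ BG\sqrt{\frac{2(D^2+\tau^2)}{n}}+\alpha .
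$$

This answers our first question. For a strongly convex program, error $\epsilon$ is reached with

$$
n=O\!\left(\frac{\Lambda^2\tau^2}{\epsilon^2}+\frac{\Lambda^2}{\epsilon}\right)\ \text{samples}\qquad\text{and}\qquad m=O\!\left(\frac{D^2M^2}{\mu^2\epsilon^2}\right)\ \text{inner steps per sample.}
$$

An inner step is one evaluation of the basis gradients and one projection. The algorithm does not need to know $K$, $\mu$, $\tau$ or $G$. The set $\Theta$ can simply be a ball, so there is no need to decide which parameters give convex costs.

The fast rate holds under either of two further assumptions. The first limits how the noise interacts with the constraints.

**Assumption 3.** For all $z\in C(x)$, we have $\|F_\star(z)-F_\star(y^\star)\|\le L\|z-y^\star\|$. Moreover, every affine function $h$ with $0\le h\le1$ on $C(x_t)$ satisfies

$$
\operatorname{Var}\big(h(y_t)\mid\mathcal G_t\big)\le\lambda\,h(y^\star_t). \tag{11}
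$$

If the observed decisions are feasible, then (11) holds with $\lambda=1$, because $h^2\le h$ on $C(x_t)$. If instead $C(x_t)$ contains a ball of radius $r$ around $y^\star_t$, then $\|\nabla h\|\le h(y_t^\star)/r$, and (11) holds with $\lambda=\tau^2/r^2$.

**Assumption 4.** The contexts are i.i.d., and there is $\zeta>0$ such that $\mathrm{Risk}(\theta)\ge\zeta^2\|\theta-\theta^\star\|^2$ for all $\theta\in\Theta$.

**Theorem 3 (Fast rate).** *Let $N=1$, let Assumptions 1 and 2 hold, and let the model be $(1,\mu)$-stable. Suppose that either*

- *(a) Assumption 3 holds and $b\ge(3+4\lambda)MD+2\tau^2L^2/\mu$, or*
- *(b) Assumption 4 holds and $b\ge3MD+\tau^2G^2/(\mu\zeta^2)$.*

*Then Option II satisfies*

$$
\mathbb E\,\mathcal E_n\ \le\ \frac{b}{\mu n}\left(1+p\log\Big(1+\frac{nB^2G^2(D^2+\tau^2)}{p\,b^2}\Big)\right)+\frac{3\alpha}{\mu}.
$$

*In case (b), we also have $\mathbb E\|\hat\theta-\theta^\star\|^2\le\zeta^{-2}\,\mathbb E\,\mathcal E_n$.*

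Taking $m=n^2$ in Lemma 1 makes the last term at most $b/(\mu n)$, so the fast rate is also attained in polynomial time.

### 3.2 Deep and recurrent networks

A feedforward network is an equilibrium network with a nilpotent weight matrix, so it always has a diagonal certificate.

**Corollary 1.** *Consider a bias-free ReLU network with $d$ neurons in $H\ge2$ layers, whose layer matrices have spectral norm at most one. The inputs are arbitrary, with $\|x_t\|\le1$. For each input the learner sees the index of one uniformly random neuron, together with its value plus mean-zero noise of variance at most one. Then Option I with $m=n\ge H^2$ predicts the whole vector of activations with $\mathbb E\,\mathcal E_n=O(d^2H/\sqrt n)$.*

The certificate can also act across time. Consider the recurrent network

$$
h_t=\sigma(W^\star h_{t-1}+U^\star x_t),\qquad y_t=h_t+\xi_t,\qquad h_0=0, \tag{12}
$$

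where $\sigma$ acts coordinatewise by nondecreasing $1$-Lipschitz functions. The learner runs its own copy of the network. It forms $\phi_t=(\hat h_{t-1},x_t)$ with $\hat h_0=0$, predicts $\hat h^i_t=\sigma_i(\langle\theta^i_t,\phi_t\rangle)$, and applies Option I with $g^i_t=(\hat h_t^i-y_t^i)\phi_t$.

**Theorem 4.** *Let Assumption 1 hold. Suppose that $W^{\star\top}KW^\star\preceq\rho K$ for a diagonal $K\succeq I$ and some $\rho<1$. Suppose also that $\|(\sigma(a),x_t)\|\le G$ for all $a$ and $t$, and that row $i$ of $(W^\star,U^\star)$ lies in a closed convex set $\Theta^i$ of diameter at most $B$. Then $\mathbb E\frac1n\sum_t\|\hat h_t-h_t\|^2$ is at most the right side of (10), with $\mu=1-\sqrt\rho$ and $\alpha=0$.*

This covers $\tanh$, and the ReLU clipped at any level that the true states do not exceed.

### 3.3 Optimality

We now turn to the second question. A *statistical query algorithm with sample size $n$* submits functions $q(x,y)\in[0,1]$. For each one it receives the mean $P$, up to an adversarial error of $\max\{1/n,\sqrt{P(1-P)/n}\}$. This is the VSTAT model of Feldman et al. (2017).

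**Theorem 5.** *Both statements below concern quadratic programs (1) with $d=1$ and i.i.d. data satisfying Assumptions 1 and 2.*

1. ***Minimax bound.*** *For all $B,G,\mu,\tau>0$ and $n\ge\tau^2/\Lambda^2$, there is a $\mu$-strongly convex model on which every predictor trained on $n$ samples has worst-case expected risk at least*
$$\frac1{16}\max\left\{\frac{\Lambda\tau}{\sqrt n},\ \frac{\Lambda^2}{n}\right\}.$$
2. ***Statistical query bound.*** *Fix $\delta\in(0,1)$, and let $\epsilon=\epsilon_p\to0$ with $\log(1/\epsilon)=o(p)$. For large $p$ there is a model with $p$ parameters, $\mu=L=D=\tau=1$, $B=2$ and $G=\sqrt p$ with the following property. Any statistical query algorithm with sample size at most $\epsilon^{-2+\delta}$ that reaches risk $\epsilon$ with probability $1/2$ for every $\theta^\star$ needs at least $\exp(\delta^2p/200)$ queries.*

The first part matches (10) up to an absolute constant. In the second, take $\epsilon=p^{-k}$ for a large constant $k$. It follows that no algorithm making polynomially many queries guarantees risk $\mathrm{poly}(p)\cdot n^{-1/2-\gamma}$, for any fixed $\gamma>0$. In particular, condition (11) cannot be dropped from case (a) of Theorem 3 for such algorithms. The construction follows the biased-halfspace lower bounds of Diakonikolas et al. (2023).

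**Detailed comparison with related work.** For costs affine in $\theta$ and known constraints, Theorem 2 removes both of the exponential dependences in the algorithms of Aswani et al. (2018). It also gives optimal finite-sample rates and allows dependent data. Their consistency theory is broader in other respects, since it allows misspecification and unknown constraints.

For recurrent networks, the finite-sample guarantees of Oymak (2019), Foster et al. (2020) and Jain et al. (2021) regress on states that are observed exactly. Theorem 4 needs only noisy states, though it does not allow unobserved process noise. Its learner is the "parallel model" of Narendra and Parthasarathy (1990), who set that model aside for lack of convergence guarantees.

## 4 Discussion

Noisy inverse optimization can be solved in polynomial time, even though least squares is NP-hard and no convex loss in $\theta$ is consistent. The property that makes this possible is the stability of the agent's own dynamics.

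Two of our assumptions are unlikely to be removable. The first is that the constraints are known. Given a DNF formula, let $v_j(x)$ count the literals of term $j$ that $x$ violates, which is an affine function of $x$. The minimizer of $z^2$ over $[0,1]$, subject to $z\ge1-v_j(x)$ for all $j$, is the value of the formula. So learning unknown linear constraints is as hard as learning DNF, even without noise. That problem is intractable under a random $k$-SAT hypothesis (Daniely and Shalev-Shwartz, 2016). The second assumption is that the noise has mean zero. With adversarial labels, even a single ReLU is conditionally hard to learn (Diakonikolas et al., 2022).

We do not know whether the dependence on $L/\mu$ in Theorem 3 is optimal for efficient algorithms. Nor do we know how to handle process noise and measurement noise together in (12).

## A Basic technical results

The following two regret bounds are standard. We include the proofs to make clear that they hold for arbitrary vectors $g_t$, with no boundedness assumption.

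**Lemma 2** (Zinkevich, 2003; Streeter and McMahan, 2010). *Let $S$ be closed and convex with diameter at most $B$. Let $w_1\in S$ and $w_{t+1}=\mathrm{Proj}_S(w_t-\eta_tg_t)$, with nonincreasing $\eta_t>0$. For every $w\in S$,*

$$
\sum_{t=1}^n\langle g_t,w_t-w\rangle\le\frac{B^2}{2\eta_n}+\frac12\sum_{t=1}^n\eta_t\|g_t\|^2 .
$$

*With the step sizes of Option I, the left side is at most $B\big(2\sum_t\|g_t\|^2\big)^{1/2}$.*

**Proof.** Projection is nonexpansive, so

$$
2\langle g_t,w_t-w\rangle\le\eta_t^{-1}\big(\|w_t-w\|^2-\|w_{t+1}-w\|^2\big)+\eta_t\|g_t\|^2 .
$$

Summation by parts gives the first claim. For the second, discard any initial rounds with $g_t=0$ and apply $\sum_ta_t(\sum_{s\le t}a_s)^{-1/2}\le2(\sum_ta_t)^{1/2}$ with $a_t=\|g_t\|^2$. ∎

**Lemma 3** (Hazan et al., 2007). *Under Option II, the quantities $X_t=\langle g_t,\theta_t-\theta^\star\rangle$ satisfy*

$$
2\sum_{t=1}^nX_t\le b+\frac1b\sum_{t=1}^nX_t^2+bp\log\Big(1+\frac{B^2}{pb^2}\sum_{t=1}^n\|g_t\|^2\Big).
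$$

**Proof.** Projection in the $A_t$-norm is nonexpansive in that norm, so

$$
\|\theta_{t+1}-\theta^\star\|^2_{A_t}\le\|\theta_t-\theta^\star\|^2_{A_{t-1}}+X_t^2/b-2X_t+g_t^\top A_t^{-1}g_t .
$$

Sum over $t$ and use $\|\theta_1-\theta^\star\|_{A_0}^2\le b$. The matrix determinant lemma gives

$$
\frac{g_t^\top A_t^{-1}g_t}{b}=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}} .
$$

These terms telescope, and $\det(A_0^{-1}A_n)\le(\operatorname{tr}(A_0^{-1}A_n)/p)^p$ by the AM–GM inequality. ∎

**Lemma 4.** *Run Option I with square-integrable vectors $g^i_t$. Suppose that finite numbers $R_1,\dots,R_N\ge0$ satisfy*

$$
\mathbb E\sum_{t,i}K_i\langle g^i_t,\theta^i_t-\theta^{\star i}\rangle\ge\mu\sum_iK_iR_i-n\alpha\operatorname{tr}K,
\qquad
\mathbb E\sum_t\|g^i_t\|^2\le G^2(R_i+n\tau^2).
$$

*Then $\frac1n\sum_iK_iR_i$ is at most the right side of (10).*

**Proof.** By Lemma 2, Jensen's inequality and AM–GM,

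$$
\mathbb E\sum_t\langle g^i_t,\theta^i_t-\theta^{\star i}\rangle\le BG\sqrt{2R_i}+BG\tau\sqrt{2n}\le\frac{\mu R_i}2+\frac{B^2G^2}{\mu}+BG\tau\sqrt{2n}.
$$

Multiply by $K_i$, sum over $i$, and use the first hypothesis. This gives

$$
\frac\mu2\sum_iK_iR_i\le\operatorname{tr}K\cdot\Big(BG\tau\sqrt{2n}+\frac{B^2G^2}{\mu}+n\alpha\Big).
$$

Divide by $\mu n/2$ and use $2\sqrt2\le3$. ∎

## B Proofs from Section 1

**Proof of Proposition 1.** Let $\Theta=[1,2]^2$, $C=[0,3]$ and $x\in\{0,1\}$, with

$$
c_\theta(z;0)=\tfrac12\theta_2z^2-\theta_1z,\qquad c_\theta(z;1)=\tfrac12\theta_2z^2-z .
$$

Then $y_\theta(0)=\theta_1/\theta_2$ and $y_\theta(1)=1/\theta_2$. The observation equals $3$ with probability $y^\star(x)/3$, and equals $0$ otherwise.

Suppose that for some loss $\ell$, every population minimizer has zero risk, for every $\theta^\star$ and every context law. Put $u=\ell(\cdot\,;0,0)$, $v=\ell(\cdot\,;0,3)$ and $w=(v-u)/3$. For $r\in(1/2,2)$, let $S_r=\{\theta\in\Theta:\theta_1=r\theta_2\}$. If $\theta^\star\in S_r$, the expected loss given $x=0$ is $\mathcal L_r=u+rw$.

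*The set of minimizers of $\mathcal L_r$ is $S_r$.* Taking $x=0$ almost surely shows that every minimizer lies in $S_r$. Conversely, fix $\theta^\star\in S_r$ and let $\mathbb P(x=1)=\omega\in(0,1)$. Only $\theta^\star$ has zero risk, so it minimizes the expected loss. Letting $\omega\to0$ shows that it minimizes $\mathcal L_r$.

*The functions $u$ and $v$ are constant along rays.* Let $r<r'$, $\theta\in S_r$ and $\theta'\in S_{r'}$. Adding $\mathcal L_r(\theta)\le\mathcal L_r(\theta')$ and $\mathcal L_{r'}(\theta')\le\mathcal L_{r'}(\theta)$ gives $w(\theta)\ge w(\theta')$. Now let $\theta,\tilde\theta\in S_r$ be interior points of $\Theta$. Approximating $\tilde\theta$ by points of larger ratio gives $w(\theta)\ge w(\tilde\theta)$, and symmetry gives equality. Since $\mathcal L_r$ is constant on $S_r$, both $u$ and $v$ are constant on $S_r\cap\operatorname{int}\Theta$.

*They are constant everywhere.* Let $u$ be differentiable at an interior point $\theta$, and choose $s>1$ with $s\theta$ interior. We have $u(s\,\cdot)=u(\cdot)$ near $\theta$, so $u$ is differentiable at $s\theta$ and $\nabla u(s\theta)=\nabla u(\theta)/s$. On the other hand, $\langle\nabla u(\theta),\theta\rangle=0$ and $u(s\theta)=u(\theta)$. So the supporting plane at $\theta$ also supports $u$ at $s\theta$, which gives $\nabla u(s\theta)=\nabla u(\theta)$. Hence $\nabla u(\theta)=0$.

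A convex function is locally Lipschitz and almost everywhere differentiable on the interior of its domain, so $u$ is constant. The same argument applies to $v$. Then every point of $\Theta$ minimizes $\mathcal L_r$, a contradiction. ∎

## C Proofs from Section 2

**Proof of Lemma 1.** Projection onto a product set acts on each block separately. Apply Lemma 2 to block $i$, with the vectors $F^i_\theta(z_k)$ and the constant step $\gamma$. For every $w\in C^i(x)$,

$$
\frac1m\sum_{k=1}^m\langle F^i_\theta(z_k),z^i_k-w\rangle\le\frac{D^2}{2\gamma m}+\frac{\gamma M^2}{2}=\frac{DM}{\sqrt m}.\qquad∎
$$

**Proof of Theorem 1.** Since $\Phi^i(z)(\theta^i-\theta^{\star i})=F^i_\theta(z)-F^i_\star(z)$, we have the identity

$$
\langle g^i,\theta^i-\theta^{\star i}\rangle=\Gamma^i+\Delta^i+\langle v^i,\xi^i\rangle, \tag{13}
$$

where

$$
\Gamma^i=\mathbb E_\nu\langle F^i_\star(z),z^i-y^{\star i}\rangle,\qquad
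\Delta^i=\mathbb E_\nu\langle F^i_\theta(z),y^{\star i}-z^i\rangle,\qquad
v^i=\mathbb E_\nu\big[F^i_\theta(z)-F^i_\star(z)\big].
$$

Because $y^{\star i}\in C^i(x)$, (4) gives $\Delta^i\ge-\alpha$. The last term of (13) has mean zero. Integrating (3) against $\nu$ gives $\sum_iK_i\Gamma^i\ge\mu\,\mathbb E_\nu\|z-y^\star\|_K^2$. This proves (6).

For (7), write $g^i=\mathbb E_\nu[\Phi^i(z)^\top(y^{\star i}-z^i)]+\bar\Phi^\top\xi^i$, where $\bar\Phi=\mathbb E_\nu\Phi^i(z)$. The first term is deterministic, and its squared norm is at most $G^2\,\mathbb E_\nu\|z^i-y^{\star i}\|^2$. The second has mean zero, and its second moment is at most $\tau^2\|\bar\Phi\|_F^2\le\tau^2G^2$. ∎

Stability was not used in deriving (7), (13) or the bound $\Delta^i\ge-\alpha$.

## D Proofs from Section 3

The quantities $\theta_t$, $\nu_t$ and $y^\star_t$ are $\mathcal G_t$-measurable, so Theorem 1 applies conditionally on $\mathcal G_t$. When $N=1$, we write $\Gamma_t$, $\Delta_t$ and $v_t$ for the terms of (13) in round $t$.

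### D.1 Proof of Theorem 2

For the first part, let $R_i=\mathbb E\sum_t\mathbb E_{\nu_t}\|z^i-y_t^{\star i}\|^2\le nD^2$. Summing (6) and (7) over $t$ gives the two hypotheses of Lemma 4. Since $K_i\ge1$ and $\hat y_t$ is the mean of $\nu_t$, Jensen's inequality gives $\mathbb E\,\mathcal E_n\le\frac1n\sum_iK_iR_i$. This proves (10).

For the second part, convexity gives

$$
c_{\theta^\star}(\hat y_t)-c_{\theta^\star}(y_t^\star)\le\mathbb E_{\nu_t}\big[c_{\theta^\star}(z)-c_{\theta^\star}(y^\star_t)\big]\le\Gamma_t .
$$

By (13), Lemma 2 and (7),

$$
\mathbb E\sum_t\Gamma_t\le n\alpha+\mathbb E\sum_t\langle g_t,\theta_t-\theta^\star\rangle\le n\alpha+BG\sqrt{2n(D^2+\tau^2)}.\qquad∎
$$

### D.2 Proof of Theorem 3

We bound the second moment of $X_t=\langle g_t,\theta_t-\theta^\star\rangle$ in terms of its mean, and then apply Lemma 3. This is the usual route from a Bernstein condition to a fast rate (Koolen et al., 2016).

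Let $s_t=\Gamma_t+(\Delta_t+\alpha)$. Both summands are nonnegative, and

$$
\mu\|\hat y_t-y_t^\star\|^2\le\mu\,\mathbb E_{\nu_t}\|z-y^\star_t\|^2\le\Gamma_t\le s_t\le3MD. \tag{14}
$$

Put $V_t=\mathbb E[\langle v_t,\xi_t\rangle^2\mid\mathcal G_t]$. By (13), we have $\mathbb E[X_t\mid\mathcal G_t]=s_t-\alpha$ and

$$
\mathbb E[X_t^2\mid\mathcal G_t]=(s_t-\alpha)^2+V_t\le3MD\,s_t+\alpha^2+V_t .
$$

We claim that in both cases

$$
\mathbb E X_t^2\le b\,\mathbb E s_t+\alpha^2. \tag{15}
$$

*Case (a).* The vector $v_t$ has a part from the learner's field and a part from the true field. We bound them separately.

By (4), the affine function $h(y)=\alpha+\mathbb E_{\nu_t}\langle F_{\theta_t}(z),y-z\rangle$ takes values in $[0,2MD]$ on $C(x_t)$. Also $h(y_t^\star)=\Delta_t+\alpha\le s_t$. Applying (11) to $h/(2MD)$ gives

$$
\mathbb E\big[\langle\mathbb E_{\nu_t}F_{\theta_t}(z),\xi_t\rangle^2\mid\mathcal G_t\big]\le2\lambda MD\,s_t .
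$$

Next let $h_\star(y)=\langle F_\star(y_t^\star),y-y^\star_t\rangle$. This function is nonnegative on $C(x_t)$. To see this, apply (3) at $z=y_t^\star+u(y-y_t^\star)$, divide by $u$, and let $u\downarrow0$, using the continuity of $F_\star$ at $y_t^\star$. Since $h_\star(y^\star_t)=0$, applying (11) to $h_\star/(MD)$ forces $\langle F_\star(y_t^\star),\xi_t\rangle=0$ almost surely. Therefore

$$
\mathbb E\big[\langle\mathbb E_{\nu_t}F_\star(z),\xi_t\rangle^2\mid\mathcal G_t\big]\le\tau^2\big\|\mathbb E_{\nu_t}[F_\star(z)-F_\star(y^\star_t)]\big\|^2\le\frac{\tau^2L^2}{\mu}\,s_t ,
$$

where the last step uses (14). Together these bounds give $V_t\le(4\lambda MD+2\tau^2L^2/\mu)s_t$, which proves (15).

*Case (b).* We have $V_t\le\tau^2\|v_t\|^2\le\tau^2G^2\|\theta_t-\theta^\star\|^2$. The context $x_t$ is independent of $\theta_t$, so Assumption 4 and (14) give

$$
\zeta^2\,\mathbb E\|\theta_t-\theta^\star\|^2\le\mathbb E\|\hat y_t-y^\star_t\|^2\le\mathbb Es_t/\mu. \tag{16}
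$$

This proves (15) in the second case.

To conclude, let $S=\sum_t\mathbb Es_t$. Take expectations in Lemma 3. Using (15), (7) and the concavity of the logarithm, we get

$$
2(S-n\alpha)\le b+S+\frac{n\alpha^2}{b}+bp\log\Big(1+\frac{nB^2G^2(D^2+\tau^2)}{pb^2}\Big).
$$

We have $\alpha\le b$, and $\mathbb E\,\mathcal E_n\le S/(\mu n)$ by (14). The prediction bound follows. Averaging the first inequality of (16) over $t$ gives the parameter bound. ∎

### D.3 Proof of Corollary 1

Stack all the activations into one vector $y^\star$. Each layer has norm at most one, so $y^\star\in[0,1]^d$. It satisfies $y^\star=\mathrm{relu}(W^\star y^\star+U^\star x)$, where $W^\star$ maps layer $l-1$ to layer $l$.

Let $\rho=(1-1/H)^2$, and give each neuron of layer $l$ the weight $\rho^{\,l-H}\in[1,e^2]$. For a vector $v$ with layers $v_1,\dots,v_H$,

$$
\|W^\star v\|_K^2\le\sum_{l=2}^H\rho^{\,l-H}\|v_{l-1}\|^2\le\rho\|v\|_K^2 .
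$$

By Proposition 2 the model is $(K,1/H)$-stable, and $\operatorname{tr}K\le e^2d$.

Take each $\Theta^i$ to be the unit ball. Then Assumption 2 holds with $B=2$, $D=1$, $G=\sqrt{d+1}$ and $M=1+G$. If neuron $I$ is reported with value $o$, let $y_t$ have entry $d\cdot o$ in coordinate $I$ and zeros elsewhere. Its conditional mean is $y_t^\star$, and its conditional second moment matrix is diagonal with entries at most $2d$. So Assumption 1 holds with $\tau^2=2d$. Substituting these values and $\alpha=M/\sqrt n$ into (10) gives $O(d^2H/\sqrt n+d^2H^2/n)$. ∎

### D.4 Proof of Theorem 4

Let $e_t=\hat h_t-h_t$, which is bounded and $\mathcal G_t$-measurable. For neuron $i$, put $a=\langle\theta^i_t,\phi_t\rangle$ and $a^\star=\langle\theta^{\star i},(h_{t-1},x_t)\rangle$. Then

$$
e^i_t=\sigma_i(a)-\sigma_i(a^\star),\qquad\langle\phi_t,\theta^i_t-\theta^{\star i}\rangle=a-a^\star-(W^\star e_{t-1})^i .
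$$

Since $\sigma_i$ is nondecreasing and $1$-Lipschitz, $e_t^i(a-a^\star)\ge(e^i_t)^2$. Also $g_t^i=(e_t^i-\xi_t^i)\phi_t$. Hence

$$
\sum_iK_i\,\mathbb E\big[\langle g^i_t,\theta^i_t-\theta^{\star i}\rangle\mid\mathcal G_t\big]\ \ge\ \|e_t\|_K^2-\langle e_t,KW^\star e_{t-1}\rangle\ \ge\ \|e_t\|_K^2-\frac{\sqrt\rho}{2}\big(\|e_t\|_K^2+\|e_{t-1}\|_K^2\big).
$$

As $e_0=0$, the right side sums over $t$ to at least $(1-\sqrt\rho)\sum_t\|e_t\|_K^2$. Moreover, $\mathbb E[\|g^i_t\|^2\mid\mathcal G_t]\le G^2((e_t^i)^2+\tau^2)$. Apply Lemma 4 with $R_i=\mathbb E\sum_t(e^i_t)^2$ and $\alpha=0$, and use $K\succeq I$. ∎

### D.5 Proof of Theorem 5

**Part 1.** Let $x$ be uniform on $\{1,\dots,p\}$, let $C=[-\Lambda,\Lambda]$, and let $c_\theta(z;x)=\mu z^2/2-G\theta_xz$. Let $\Theta$ be the centered cube with side $B/\sqrt p$, and let the noise be $\mathcal N(0,\tau^2)$. Draw $\theta^\star$ uniformly from the vertices of $\Theta$. Then $y^\star(j)=\pm a$ with independent signs, where $a=\Lambda/(2\sqrt p)$.

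Fix a coordinate $j$ and all the other signs. Let $P_+$ and $P_-$ be the two possible laws of the sample. For every $\hat y$ we have $(\hat y-a)^2+(\hat y+a)^2\ge2a^2$. So the Bayes squared error at $j$ is at least $a^2(1-\mathrm{TV}(P_+,P_-))$.

There are two bounds on this distance. The context $j$ appears with probability at most $n/p$, so $\mathrm{TV}\le n/p$. Also $\mathrm{KL}(P_+\|P_-)=n\Lambda^2/(2p^2\tau^2)$, so Pinsker's inequality gives $\mathrm{TV}\le\Lambda\sqrt n/(2p\tau)$. Choose

$$
p=\min\big\{2n,\ \lceil\Lambda\sqrt n/\tau\rceil\big\}.
$$

Then $\mathrm{TV}\le1/2$, and the Bayes risk is at least $a^2/2=\Lambda^2/(8p)$. Since $\Lambda\sqrt n/\tau\ge1$, we have $p\le2\min\{n,\Lambda\sqrt n/\tau\}$, which gives the claim.

**Part 2.** Put $r=\delta/8$, $s=\sqrt{2(1-r)\log(1/\epsilon)}$ and $\chi=\epsilon^{2-\delta/2}$. Let $x$ be uniform on $\{\pm1\}^p$, let $C=[0,1]$, let $\Theta$ be the unit ball, and let

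$$
c_\theta(z;x)=z^2/2-(\langle\theta,x\rangle-s)z .
$$

Then $y_\theta(x)$ is $\langle\theta,x\rangle-s$ clipped to $[0,1]$. The observation is $y\in\{\pm1\}$ with mean $y_{\theta^\star}(x)$. Below, norms and inner products of functions are those of $L^2$ under the law of $x$.

*A nearly orthogonal family.* Let $\mathcal P$ be a maximal subset of $\{\pm p^{-1/2}\}^p$ with pairwise inner products at most $r$. By Hoeffding's inequality, each point excludes at most a fraction $e^{-r^2p/2}$ of the cube. So $|\mathcal P|\ge e^{r^2p/2}$. For distinct $\theta,\theta'\in\mathcal P$, Hoeffding's inequality also gives

$$
0\le\langle y_\theta,y_{\theta'}\rangle\le\mathbb P\big(\langle\theta+\theta',x\rangle\ge2s\big)\le e^{-s^2/(1+r)}\le\epsilon^{2-4r}=\chi .
$$

We use the moderate deviation principle for Rademacher sums (Dembo and Zeitouni, 1998, Section 3.7): if $u\to\infty$ and $u=o(\sqrt p)$, then $\mathbb P(p^{-1/2}\sum_jx_j\ge u)=e^{-(1+o(1))u^2/2}$. Taking $u=s+1$ gives $\|y_\theta\|^2\ge\epsilon^{1-r+o(1)}\ge8\epsilon$ for large $p$. Hence $\|y_\theta-y_{\theta'}\|^2\ge16\epsilon-2\chi>4\epsilon$. No predictor therefore has risk at most $\epsilon$ for two members of $\mathcal P$.

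*One query.* Let $P_\theta$ be the mean of a query $q$ when $\theta^\star=\theta$. Let $P_0$ be its mean when $y$ is a fair sign independent of $x$. Replacing $q$ by $1-q$ if necessary, assume $P_0\le1/2$. With $\tilde q(x)=(q(x,1)-q(x,-1))/2$, we have

$$
P_\theta-P_0=\langle\tilde q,y_\theta\rangle,\qquad\|\tilde q\|^2\le P_0 .
$$

Suppose that $k\ge1$ members of $\mathcal P$ satisfy $|P_\theta-P_0|>\sqrt{2\chi P_0}$. Sum their functions $y_\theta$ with matching signs and apply Cauchy–Schwarz. This gives $k\sqrt{2\chi P_0}<\sqrt{P_0(k+k^2\chi)}$, so $k<1/\chi$.

For large $p$ we have $32\chi n\le32\epsilon^{\delta/2}\le1$. So every other member satisfies $|P_\theta-P_0|\le\frac14\sqrt{P_0/n}$. If $P_0\le1/n$, this difference is at most $1/n$. If $P_0>1/n$, it is at most $P_0/4$. Then $P_\theta(1-P_\theta)\ge P_0/16$, so the difference is at most $\sqrt{P_\theta(1-P_\theta)/n}$. In both cases $P_0$ is a legal answer.

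*Many queries.* Let the oracle answer $P_0$ whenever this is legal. Fix the algorithm's randomness, and consider the run in which all of its at most $Q$ queries are answered by $P_0$. This is the actual run for all but $Q/\chi$ members of $\mathcal P$, and its output is accurate for at most one member. For $\theta^\star$ uniform on $\mathcal P$, the success probability is therefore at most $(Q/\chi+1)/|\mathcal P|$. Success with probability $1/2$ requires

$$
Q\ge\chi\big(\tfrac12e^{\delta^2p/128}-1\big).
$$

Since $\log(1/\chi)=o(p)$, this exceeds $e^{\delta^2p/200}$ for large $p$. ∎
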